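# Tight Bounds for Turning Hyperellipsoids into Caps using Chained Spherical Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical inversion turns hyperballs, and hyperellipsoids with one shortened axis, into hyperspherical caps. Thordsen and Schubert hypothesized that a chain of $d-1$ such embeddings does the same for every ellipsoid in $\mathbb R^d$. We show that this is false for every $d\ge 3$, and that for $d\ge4$ it fails for all ellipsoids with distinct radii. We then show that it becomes true if the data may be translated before each embedding, and we give the parameters explicitly. The number $d-1$ is optimal even for approximation: for each ellipsoid, we determine the exact number of embeddings needed to make the error arbitrarily small. We further show that a chain of any length can treat only finitely many concentric copies of an ellipsoid, unless its first embedding already treats all of them. As a duality that is valid for all radii, the known result for one embedding therefore cannot be extended by chaining.

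## 1 Introduction

A curved decision boundary is often easier to handle once it has been lifted to a hyperplane. For hyperballs, inversion achieves this with one extra dimension. This fact underlies the Voronoi construction of Brown (1979) and the spherical decision surfaces of Perwass et al. (2003). The quadratic feature map (Cover, 1965) linearizes all ellipsoids, but uses $d(d+3)/2$ dimensions.

Thordsen and Schubert (2024) gave explicit formulae for an inversion-based embedding of $\mathbb R^d$ into the unit sphere of $\mathbb R^{d+1}$. Their Cap-Ellipsoid-Duality says that, for a tilted inversion direction, caps correspond to ellipsoids with one shortened axis. Since each embedding adjusts one axis, they proposed a *Generalized Cap-Ellipsoid-Duality*: $d-1$ embeddings in succession should turn any ellipsoid into a cap. The difficulty is that every embedding after the first acts on data that is already curved, so the degree of the decision boundary can double in each step. Stacked spherical liftings have been used in neural networks (Banarer et al., 2003), but with arbitrary linear maps between the layers. We know of no earlier proof, counterexample or lower bound for the hypothesis.

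We settle the hypothesis and determine how far it can be repaired. We call a chain *shifted* if each embedding may be preceded by a translation.

- Without shifts, the hypothesis is false for every $d\ge3$ (Theorem 3).
- With shifts, $d-1$ embeddings represent every ellipsoid exactly (Theorem 5).
- One shifted chain can represent any finite set of ellipsoids. No chain, however long, represents infinitely many concentric copies of a shape that its first embedding does not cover (Corollary 6 and Theorem 7).
- With or without shifts, arbitrarily good approximation of an ellipsoid with radii $r_1\le\dots\le r_d$ takes exactly $d-m$ embeddings, where $m$ is the largest number of equal values among $r_2,\dots,r_d$ (Theorem 8).

We also give an explicit bound on the error of short chains (Theorem 10).

## 2 Chained Hyperspherical Embeddings

Let $\mathcal S_n$ be the unit sphere in $\mathbb R^{n+1}$. For $v\in\mathcal S_n$ with $v_{n+1}\ne0$ and for $s>0$, the embedding of Thordsen and Schubert is

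$$
S(x,v,s)=2s\,\frac{[x,\ \langle a,x\rangle+\sigma]}{\|x\|^2+(\langle a,x\rangle+\sigma)^2}-v,
\qquad a=-\frac{v_{1,\dots,n}}{v_{n+1}},\quad \sigma=\frac{s}{v_{n+1}},
$$

where $[\cdot,\cdot]$ appends a coordinate. It is a homeomorphism from $\mathbb R^n$ onto $\mathcal S_n\setminus\{-v\}$, and every pair $a\in\mathbb R^n$, $\sigma\neq0$ occurs. A *shifted embedding* is a map $T(x)=S(x-t,v,s)$. Its *denominator* is

$$
q(x)=\|x-t\|^2+\ell(x)^2,\qquad \ell(x)=\langle a,x-t\rangle+\sigma .
$$

**Lemma 1 (Denominators).**

(a) *The affine functions of $T(x)$ are exactly the functions $\beta+h(x)/q(x)$ with $\beta\in\mathbb R$ and $h$ affine. Here $\beta$ is the value at $-v$. In particular, $\langle T(x),v\rangle=2s^2/q(x)-1$.*

(b) *Every strictly positive quadratic polynomial with quadratic part $\gamma(\|x\|^2+\langle a,x\rangle^2)$, $\gamma>0$, is $\gamma$ times a denominator. If it attains its minimum $\gamma s^2$ at $x^*$, the parameters are $s$ and*

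$$
v=\frac{[-a,1]}{\sqrt{1+\|a\|^2}},\qquad t=x^*-s\,v_{1,\dots,n}.
$$

(c) *If $g,h$ are affine and $h>0$ on $\mathcal S_{n-1}$, then $h+g^2$ agrees on $\mathcal S_{n-1}$ with a positive multiple of a denominator.*

*Proof.* (a) We have $T+v=2s[x-t,\ell]/q$. Since $\ell(t)\neq0$, the entries of $[x-t,\ell]$ are a basis of the affine functions. The last formula follows from $\langle[x-t,\ell],v\rangle=s$.

(b) The vector $[x-t,\ell]-sv$ is orthogonal to $v$ and begins with $x-x^*$, so it equals $[x-x^*,\langle a,x-x^*\rangle]$. Hence $q=s^2+\|x-x^*\|^2+\langle a,x-x^*\rangle^2$.

(c) Write $h=h_0+\langle w,x\rangle$ with $h_0>\|w\|$. Adding $\frac{h_0}2(\|x\|^2-1)$ to $h+g^2$ gives

$$
\frac{h_0}2\Big\|x+\frac w{h_0}\Big\|^2+\frac{h_0^2-\|w\|^2}{2h_0}+g^2,
$$

to which (b) applies. ∎

**Definition 1 (Chains).** A *shifted chain* of length $k\ge1$ is a composition $\Phi_k=T_k\circ\dots\circ T_1$ of shifted embeddings $T_j:\mathbb R^{d+j-1}\to\mathbb R^{d+j}$. We write $v_j,t_j,\ell_j,q_j$ for the data of $T_j$. The chain is *unshifted* if all $t_j$ are zero. A *region* of the chain is the preimage of a cap $C(p,b)=\{y\in\mathcal S_{d+k-1}:\langle y,p\rangle>b\}$, where $\|p\|=1$ and $|b|<1$.

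Throughout, $d\ge2$ and

$$
E=\{e<0\},\qquad e(x)=(x-c)^TA(x-c)-1,
$$

is an ellipsoid with radii $r_1\le\dots\le r_d$. The eigenvalues of $A$ are $\lambda_i=r_i^{-2}$. By $\rho E$ we mean the copy of $E$ scaled by $\rho$ about its center.

**Definition 2 (Representation and Approximation).** A chain *represents* $E$ if $E$ is one of its regions. It *approximates $E$ with factor $\rho\ge1$* if it has a region $\Omega$ with $E\subseteq\Omega\subseteq\rho E$.

The hypothesis is printed as $\Phi_{d-1}(E)=C(v_{d-1},b)$ for an unshifted chain. For $d\ge3$ the two sides have different dimensions, so the cap has to be intersected with $\Phi_{d-1}(\mathbb R^d)$. We therefore read the hypothesis as follows: *every ellipsoid is represented by an unshifted chain of length $d-1$.* The original also prescribes the cap direction and the first $d$ coordinates of each $v_j$. We drop these side conditions, which only strengthens the negative results.

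To describe all regions, let $\Phi_0$ be the identity and put

$$
Q_j=\prod_{i=1}^j q_i\circ\Phi_{i-1}>0,\qquad W_j=\operatorname{span}\{1,x_1,\dots,x_d,Q_1,\dots,Q_j\}.
$$

**Lemma 2 (Chain Recursion).** *The space $W_j$ consists of the functions $Q_j\cdot(h\circ\Phi_j)$ with $h$ affine. For $j\ge1$,*

$$
Q_{j+1}=M_j+\frac{L_j^2}{Q_j}\qquad\text{with } L_j,M_j\in W_j. \tag{1}
$$

*If the chain is unshifted, then $M_j=Q_j$.*

*Proof.* The first claim follows from Lemma 1(a) by induction. On the unit sphere, $q_{j+1}=m_{j+1}+\ell_{j+1}^2$ with the affine function $m_{j+1}(y)=1+\|t_{j+1}\|^2-2\langle t_{j+1},y\rangle$. Take $M_j=Q_j\cdot (m_{j+1}\circ\Phi_j)$ and $L_j=Q_j\cdot(\ell_{j+1}\circ\Phi_j)$. ∎

Every region thus has the form $\{f<0\}$ with $f\in W_k$, and every nonempty bounded set of this form is a region. Since $W_k\subseteq W_{k+1}$, extending a chain never loses an ellipsoid. From now on, $a$ refers to the first embedding, and $G=I+aa^T$ is the matrix of the quadratic part of $Q_1$. The first embedding alone represents exactly the ellipsoids for which $A$ is a multiple of $G$. This recovers the shapes of the Cap-Ellipsoid-Duality and shows that the hypothesis holds for $d=2$.

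## 3 Chained Hyperspherical Caps and Single Hyperellipsoids

We begin with the chains of the hypothesis itself.

**Theorem 3 (Failure without Shifts).** *Let $E$ have pairwise distinct radii. If $d\ge4$, or if $d=3$ and $E$ is centered at the origin, then no unshifted chain of length at most $d-1$ represents $E$.*

*Proof.* Without shifts, membership in a region depends on only $d-1$ affine functions of $\Phi_1(x)$. This forces $\Phi_1(\partial E)$ onto a quadric of rank exactly $d$. That quadric must also be a combination of the relations (1), and for $d\ge4$ the possible combinations have rank at least $d+1$. For $d=3$, the only possible combination is incompatible with the position of $E$. The details are in Appendix A.1. ∎

Shifts remove this obstruction. By Lemma 1(c), they let us divide by any function $h+g^2$ with $h>0$, and each such division can absorb one square of a quadratic polynomial. A square of the opposite sign is used to make $h$ positive.

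**Lemma 4 (Square Elimination).** *Let $F=h+\sum_{i=1}^J\varepsilon_ig_i^2$ on a unit sphere, with $h,g_i$ affine (possibly zero) and $\varepsilon_i=\pm1$. Assume that $J=1$ or that both signs occur, and let $\varepsilon$ be a sign that occurs. Then there are a shifted chain $\Psi$ of length $J$, with last direction $v$, and a number $b$ such that on the sphere*

$$
F(y)<0\iff\langle\Psi(y),\varepsilon v\rangle>b .
$$

*Proof.* Let $J=1$. Choose $\gamma>0$ with $\varepsilon h+\gamma>0$ on the sphere. By Lemma 1(c), $q=\varepsilon F+\gamma$ is there a positive multiple of a denominator. The condition $F<0$ reads $\varepsilon q<\varepsilon\gamma$. Since $\langle T,v\rangle$ is a strictly decreasing function of $q$, the claim follows.

Let $J\ge2$. If $J=2$, let $g_1^2$ be the square of sign $-\varepsilon$. If $J\ge3$, let it be a square whose sign occurs at least twice. Number the others so that $\varepsilon_2=-\varepsilon_1$. For large $\alpha$, the affine function $\varepsilon_1h+2\alpha g_2+\alpha^2$ is positive on the sphere. Hence

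$$
q=\varepsilon_1h+2\alpha g_2+\alpha^2+g_1^2
$$

is, on the sphere, a positive multiple of the denominator of a shifted embedding $T$. We have

$$
\frac F{q^2}=\frac{\varepsilon_1}q+\varepsilon_2\Big(\frac{g_2+\alpha}q\Big)^2+\sum_{i=3}^J\varepsilon_i\Big(\frac{g_i}q\Big)^2 .
$$

By Lemma 1(a), each fraction on the right is an affine function of $T(y)$. The right side has $J-1$ squares and satisfies the assumptions with the same $\varepsilon$, so induction applies. ∎

**Theorem 5 (Shifted Cap-Ellipsoid-Duality).** *Every ellipsoid in $\mathbb R^d$ is represented by a shifted chain of length $d-1$. The cap can be chosen as $C(v_{d-1},b)$ if $d\neq3$, and as $C(-v_2,b)$ if $d=3$.*

*Proof.* The first shift absorbs the center, so let $c=0$. Let $x_1,\dots,x_d$ be the coordinates along the axes of $E$. For $d=2$, apply Lemma 1(b) and (a) to $e+2$.

For $d\ge3$, put $\mu=\lambda_{d-1}$ and $g_i=\sqrt{|\lambda_i-\mu|}\,x_i$. Choose $\alpha^2>\mu/\lambda_d$ and let

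$$
q=\mu\|x\|^2+g_1^2+2\alpha g_d+\alpha^2-1 .
$$

The minimum of $q$ is $\alpha^2\lambda_d/\mu-1>0$, so Lemma 1(b) provides the first embedding. Expanding gives

$$
\frac e{q^2}=\frac1q+\sum_{i=2}^{d-2}\Big(\frac{g_i}q\Big)^2-\Big(\frac{g_d+\alpha}q\Big)^2 .
$$

As a function of $\Phi_1(x)$, this satisfies Lemma 4 with $J=d-2$. We take $\varepsilon=-1$ if $d=3$ and $\varepsilon=1$ otherwise. Since $E$ is nonempty and bounded, $|b|<1$. ∎

For example, let $e=3x_1^2+2x_2^2+x_3^2-1$ and $\alpha=2$. Then $q=3x_1^2+2x_2^2+2(x_3+1)^2+1$ and $e=q-(x_3+2)^2$. The first embedding has

$$
v_1=\big(-\tfrac1{\sqrt3},0,0,\sqrt{\tfrac23}\big),\qquad s_1=\tfrac1{\sqrt2},\qquad t_1=\big(\tfrac1{\sqrt6},0,-1\big).
$$

Up to a constant factor, the second denominator is $2-1/q+((x_3+2)/q)^2=2-e/q^2$. It exceeds $2$ exactly on $E$.

## 4 Chained Hyperspherical Caps and Families of Hyperellipsoids

The chain of Theorem 5 depends on the center and the size of $E$. A single embedding, in contrast, serves all centers and sizes of its shape. We now ask how many ellipsoids one chain can serve.

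**Corollary 6 (Finite Families).** *Any $N$ ellipsoids in $\mathbb R^d$ are represented by one shifted chain of length at most $N(d+1)$.*

*Proof.* Start with Theorem 5 for the first ellipsoid. Given a chain of length $j$ and a further ellipsoid $\{e<0\}$, Lemma 2 writes $e/Q_j^2$ as $d$ positive squares and one negative square of affine functions of $\Phi_j$. By Lemma 4, $d+1$ more embeddings represent it. The earlier ellipsoids remain regions. ∎

Finiteness is necessary, even if the shape and the center are fixed.

**Theorem 7 (No Duality for All Radii).** *If a shifted chain of any length represents $\rho E$ for infinitely many $\rho>0$, then $A$ is a multiple of $G$. In particular $r_2=\dots=r_d$, and the first embedding alone represents every $\rho E$.*

*Proof.* Otherwise, we restrict to a plane on which $A$ and $G$ are not proportional. The chain maps this plane into an algebraic surface $Z$. Since denominators have no real zeros, all but finitely many of the concentric ellipses are mapped to irreducible curves of degree $2\deg Z$. A hyperplane section of $Z$ has degree only $\deg Z$ and cannot contain such a curve. The details are in Appendix A.2. ∎

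## 5 Choice of the Chain Length

One might hope that a much shorter chain suffices if a small error is acceptable. Let $m(E)$ be the largest number of equal values among $r_2,\dots,r_d$, and put

$$
\kappa(E)=d-m(E)\in\{1,\dots,d-1\}.
$$

The radius $r_1$ is omitted because the first embedding can shorten an axis but cannot lengthen one.

**Theorem 8 (Optimal Chain Length).** *For every ellipsoid $E$ and every $k\ge1$, the following are equivalent.*

1. *$k\ge\kappa(E)$.*
2. *For every $\rho>1$, some unshifted chain of length $k$ approximates $E$ with factor $\rho$.*
3. *For every $\rho>1$, some shifted chain of length $k$ approximates $E$ with factor $\rho$.*

*Proof.* For (1)⇒(2) we let the first scale grow. All $Q_j$ then become nearly constant on bounded sets, and each embedding contributes one square. The implication (2)⇒(3) is trivial. For (3)⇒(1) we show that a regular boundary of a region has high-order contact with a sphere or hyperplane in $d-1-k$ directions at every point. This property passes to the limit because chains of fixed length have bounded algebraic complexity. On an ellipsoid it forces equal radii. The details are in Appendix A.3. ∎

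The contact conditions are the classical second- and third-order conditions for envelopes of spheres, known as canal hypersurfaces (see Akivis and Goldberg, 1998, Theorems 1 and 2). We derive the form we need directly from the recursion in Lemma 2.

**Corollary 9 (Exact Chain Length).** *The shortest shifted chain that represents $E$ has length $\kappa(E)$ or $\kappa(E)+1$. For pairwise distinct radii, its length is exactly $d-1$.*

*Proof.* The lower bound is Theorem 8, and the last sentence follows with Theorem 5. If $\kappa(E)=1$, one embedding suffices. Otherwise, let $\mu$ be a most frequent value among $\lambda_2,\dots,\lambda_d$. In axis coordinates,

$$
x^TAx=\mu\|x\|^2+(\lambda_1-\mu)x_1^2+\sum_{i=2}^d(\lambda_i-\mu)x_i^2, \tag{2}
$$

and the last sum has $\kappa(E)-1$ nonzero terms. If one sign is missing among them, add a zero square of that sign. Now repeat the proof of Theorem 5 with this $\mu$. The negative square used in its first step is $(\mu-\lambda_d)x_d^2$, which may be the added one. At most $\kappa(E)$ squares remain for Lemma 4. ∎

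Below the length $\kappa(E)$, Theorem 8 bounds the factor away from $1$ but gives no value. For chains shorter than $d/2$, a dimension count in the style of the Courant–Fischer theorem gives one.

**Theorem 10 (Error of Short Chains).** *If a shifted chain of length $k<d/2$ approximates $E$ with factor $\rho$, then $\rho\ge r_{d-k}/r_{k+1}$.*

*Proof.* Let $c=0$ and suppose $\rho\, r_{k+1}<R<r_{d-k}$. We construct linear subspaces $U_j$ of codimension at most $j$ such that every function in $W_j$ agrees with an affine function on $\Sigma_j=\{x\in U_j:\|x\|=R\}$.

Take $U_1=a^\perp$. Given $U_j$, the affine function that agrees with $Q_j$ has a positive constant term, since $Q_j>0$ and $\Sigma_j=-\Sigma_j$. So for some $\tau\in\mathbb R$, the function $L_j-\tau Q_j$ agrees on $\Sigma_j$ with a linear function. Let $U_{j+1}$ be the kernel of that function in $U_j$. On $\Sigma_{j+1}$, equation (1) gives $Q_{j+1}=M_j+\tau^2Q_j$, as required.

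Let $E\subseteq\{f<0\}\subseteq\rho E$ with $f\in W_k$. Then $f(x)+f(-x)$ is constant on $\Sigma_k$. By dimension, $\Sigma_k$ meets the span of the $k+1$ longest axes. There $\pm x\in E$, so the constant is negative. It also meets the span of the $k+1$ shortest axes. There $\pm x\notin\rho E$, so the constant is nonnegative, a contradiction. ∎

The bound can be attained. Let $d\ge4$ be even, with half of the radii equal to $1$ and half equal to $R>1$. With $d/2-1$ embeddings the best factor is $R$, which the circumscribed ball already achieves. With $d/2$ embeddings every factor above $1$ is possible, and $d/2+1$ shifted embeddings are exact.

## 6 Relevance to Machine Learning

A spatial index embeds its data once and receives the query radius later. By Theorem 7, no chain turns the range queries of a general Mahalanobis distance into exact cap queries, even for one fixed query point. A linear change of coordinates followed by a single embedding does achieve this, and repeated inversion cannot replace that linear step.

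A classifier needs only one boundary. A shifted chain is a network that uses the spherical embedding as its activation and has only bias vectors between its layers. Such a network expresses every ellipsoidal boundary at depth $d-1$. If the radii are distinct, no smaller depth allows the error to tend to zero. For $d\ge4$, removing the biases at that depth loses exactness for all such ellipsoids but keeps arbitrarily good approximation. These statements concern expressiveness, and we have not studied numerical conditioning or training.

## 7 Conclusion

The Generalized Cap-Ellipsoid-Duality fails as proposed in every dimension $d\ge3$. Its count of $d-1$ embeddings is nevertheless the optimal worst-case length for exact representation with shifts, and for approximation with or without them. Chaining treats any finite set of ellipsoids, but it yields no new shape for which all radii can be treated at once. Two questions remain open: whether unshifted chains longer than $d-1$ can represent all ellipsoids, and which of the two values in Corollary 9 applies to each ellipsoid with repeated radii.

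## A Appendix

### A.1 Proof of Theorem 3

Suppose that an unshifted chain represents $E$. By extending it, we may assume that its length is $J+1$, where $J=d-2$. Let $E=\{f<0\}$ with $f\in W_{J+1}$. Write $y=\Phi_1(x)$ and $X=\Phi_1(\partial E)\subset\mathcal S_d$.

By Lemma 1(a), the functions $u_0=1/Q_1$, $u=x/Q_1$ and $z=1$ form a basis of the affine functions of $y$. Every polynomial of degree at most two on $\mathbb R^{d+1}$ is thus a unique quadratic form in $(u_0,u,z)$. Let $\hat e(u_0,u)$ and $\hat q(u_0,u)$ be the homogenizations of $e$ and $Q_1$. The form $B=\hat q-u_0z$ vanishes on $\mathcal S_d$, so it is a nonzero multiple of $\|y\|^2-1$.

**A rotational symmetry.** Put $P_j=Q_j/Q_1$, $K_j=L_j/Q_1$ and $\tau_j=L_j/Q_j$. Since $M_j=Q_j$,

$$
P_1=1,\qquad P_{j+1}=P_j(1+\tau_j^2),\qquad K_j=\tau_jP_j\qquad(1\le j\le J). \tag{3}
$$

As $L_j\in W_j$ and $f\in W_{J+1}$, there are affine functions $Y_0,\dots,Y_J$ of $y$ and constants $c_{ji},c_i$ with

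$$
Y_j=K_j-\sum_{i=2}^jc_{ji}P_i\quad(1\le j\le J),\qquad \frac f{Q_1}=Y_0-\sum_{i=2}^{J+1}c_iP_i. \tag{4}
$$

Each $P_j$ is a positive polynomial in $\tau_1,\dots,\tau_{j-1}$. So (4) can be solved successively for $\tau_1,\dots,\tau_J$, and $\tau\mapsto(Y_1,\dots,Y_J)$ is a semialgebraic homeomorphism of $\mathbb R^J$. Hence $f/Q_1=Y_0-\varphi(Y_1,\dots,Y_J)$ with $\varphi$ continuous. Since $E$ is bounded, this function is nonnegative at the pole $-v_1$ by continuity. Therefore

$$
\Phi_1(E)=\{y\in\mathcal S_d:\ Y_0<\varphi(Y_1,\dots,Y_J)\}.
$$

Let $V\subseteq\mathbb R^{d+1}$ be the common kernel of the linear parts of $Y_0,\dots,Y_J$. Then $\dim V\ge2$. The set $\Phi_1(E)$, and hence its boundary $X$, is invariant under the group $SO(V)$ of rotations that fix $V^\perp$ pointwise.

**The quadrics through $X$.** We claim that every quadratic form vanishing on $X$ lies in $\operatorname{span}\{\hat e,B\}$. After subtracting a multiple of $B$, the form reads $\gamma z^2+z\langle w,u\rangle+D(u_0,u)$. The polynomial

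$$
\gamma Q_1^2+Q_1\langle w,x\rangle+D(1,x)
$$

vanishes on $\partial E$ and is thus divisible by $e$. If $(\gamma,w)\ne0$, then $x^TAx$ divides its leading form, which is $\gamma(x^TGx)^2$ or $\langle w,x\rangle\,x^TGx$. Since $x^TAx$ is irreducible, $A$ is then a multiple of $G$. This is impossible, because $G$ has a repeated eigenvalue. So $\gamma=0$, $w=0$, and $D$ is a multiple of $\hat e$.

**A quadric of rank $d$.** The compact connected group $SO(V)$ acts on $\operatorname{span}\{\hat e,B\}$ and fixes $B$. It acts trivially on the one-dimensional quotient by $B$. Averaging $\hat e$ over the group therefore changes it only by a multiple of $B$. An invariant quadratic polynomial is a multiple of $\|y_V\|^2$ plus a polynomial in $y_{V^\perp}$. Subtracting another multiple of $B$, we obtain a form

$$
F=\hat e-\mu\hat q+\mu u_0z
$$

that is constant along $V$. It is thus a quadratic form in the $d$ functions $z,Y_0,\dots,Y_J$, and its rank is at most $d$.

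Since $\hat e$ has rank $d+1$, we have $\mu\ne0$. The eigenvalues of $A$ are distinct, so

$$
\operatorname{rank}F=2+\operatorname{rank}(A-\mu I-\mu aa^T)\ge2+(d-2)=d .
$$

It follows that $z,Y_0,\dots,Y_J$ are linearly independent, that $F$ is nondegenerate in them, and that $\dim V=2$.

Some $c_i$ is nonzero. Otherwise $Y_0$ would vanish on $X$, and so would the $(d+2)$-dimensional space of its products with affine functions, contrary to the previous step. Now treat $P_1,\dots,P_{J+1},K_1,\dots,K_J$ as independent variables, and substitute

$$
z=P_1,\qquad Y_0=\sum_{i=2}^{J+1}c_iP_i,\qquad Y_j=K_j-\sum_{i=2}^jc_{ji}P_i
$$

into $F$. These linear forms are independent. The resulting form $F^*$ therefore has rank $J+2$ and involves every $K_j$.

The fibers of $(Y_0,\dots,Y_J)$ on the sphere have dimension at most one. So the image of $X$ is a semialgebraic set of dimension at least $d-2=J$. It lies in the graph of $\varphi$. Hence the values of $(Y_1,\dots,Y_J)$ on $X$, and thus those of $\tau$, include a nonempty open subset of $\mathbb R^J$. Consequently, $F^*$ vanishes identically in $\tau$ under the substitution (3).

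**The relations of (3).** We claim that every quadratic form with this property equals

$$
\sum_{j=1}^J\mu_j\,(K_j^2+P_j^2-P_jP_{j+1}) \tag{5}
$$

for some constants $\mu_j$. We use induction on $J$, the case $J=0$ being trivial. With $\Delta=P_{J+1}-P_J$, write the form as

$$
\alpha\Delta^2+\beta\Delta K_J+(\gamma K_J^2+\Delta H)+K_JH'+F',
$$

where $H,H'$ are linear and $F'$ is quadratic in $P_1,\dots,P_J,K_1,\dots,K_{J-1}$. Under (3), these variables become polynomials in $\tau_1,\dots,\tau_{J-1}$ of distinct total degrees, so they are linearly independent. Moreover, $\Delta=\tau_J^2P_J$ and $K_J=\tau_JP_J$. Comparing powers of $\tau_J$ gives $\alpha=\beta=0$, $H=-\gamma P_J$ and $H'=0$, and shows that $F'$ vanishes under (3). This proves the claim.

**The contradiction.** The form $F^*$ equals (5) with all $\mu_j\ne0$. Its rank is $J$ plus the rank of $\sum_j\mu_j(P_j^2-P_jP_{j+1})$. If $d\ge4$, then $J\ge2$, and the principal minor of the latter form on $P_{J-1},P_J,P_{J+1}$ is $-\mu_{J-1}\mu_J^2/4\neq0$. So $\operatorname{rank}F^*\ge J+3$, a contradiction.

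If $d=3$, then (5) shows that $F$ has rank one on $\{z=0\}$. That is, $\hat e-\mu\hat q$ has rank one. Since $\hat q-\|u\|^2$ is a square, $\hat e-\mu\|u\|^2$ has rank at most two. For $c=0$, however, this form is $u^T(A-\mu I)u-u_0^2$, which has rank at least three. ∎

### A.2 Proof of Theorem 7

We use Bézout's theorem in the following form (Hartshorne, 1977, Theorem I.7.7). If a hypersurface of degree $\delta$ does not contain the irreducible complex projective surface $Z$, then the degrees of the curves in the intersection, counted with their intersection multiplicities, sum to $\delta\deg Z$.

Let $c=0$ and suppose that $A$ is not a multiple of $G$. Choose two vectors with different values of $x^TAx/x^TGx$, and let $\Pi$ be their complex span. On $\Pi$, the two forms have no common zero other than $0$. Indeed, a definite real binary form vanishes on a conjugate pair of complex lines, and either line determines the form up to a factor.

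**Coordinates.** Define affine maps $\Lambda_j:\mathbb R^{d+j}\to\mathbb R^{d+j+1}$ by

$$
\Lambda_0(x)=[1,x],\qquad \Lambda_j(T_j(y))=[\Lambda_{j-1}(y)/q_j(y),\,1].
$$

By Lemma 1(a), these maps are well defined, and the entries of $\Lambda_j$ are a basis of the affine functions. For $j\ge1$,

$$
\Lambda_j(-v_j)=(0,\dots,0,1),\qquad Q_j\cdot(\Lambda_j\circ\Phi_j)=(1,x,Q_1,\dots,Q_j).
$$

With $m_{j+1}$ as in the proof of Lemma 2, write $m_{j+1}=\tilde M_j\circ\Lambda_j$ and $\ell_{j+1}=\tilde L_j\circ\Lambda_j$ for linear forms $\tilde M_j,\tilde L_j$. For $z=(x_0,x,z_1,\dots,z_k)$, let $z^{(j)}$ be its truncation after $z_j$. The points $z=(1,x,Q_1(x),\dots,Q_k(x))$ satisfy

$$
x_0z_1=\hat q(x_0,x),\qquad z_jz_{j+1}=z_j\tilde M_j(z^{(j)})+\tilde L_j(z^{(j)})^2\quad(1\le j<k), \tag{6}
$$

where $\hat q$ is the homogenization of $Q_1$.

Let $O\subseteq\Pi$ be the Zariski open set on which this recursion, started at $x_0=1$, never divides by zero. It contains all real points of $\Pi$. Let $Z_0\subset\mathbb P^{d+k}(\mathbb C)$ be the graph of $(Q_1,\dots,Q_k)$ over $O$, and let $Z$ be its Zariski closure. Then $Z$ is an irreducible surface on which (6) holds and $x\in\Pi$. Its open subset $Z_0$ is isomorphic to $O$.

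**At most $k$ points of $Z$ have $x_0=0$ and $x=0$.** Let $z$ be such a point, scaled so that its first nonzero coordinate is $z_i=1$. Then $z^{(i)}=\Lambda_i(-v_i)$. Suppose that $z^{(j)}=\gamma\Lambda_j(y)$ for some $i\le j<k$, a number $\gamma>0$ and a real unit vector $y$. Then $z_j=\gamma$, and (6) gives $z_{j+1}=\gamma q_{j+1}(y)>0$. Hence

$$
z^{(j+1)}=\gamma\, q_{j+1}(y)\,\Lambda_{j+1}(T_{j+1}(y)),
$$

which is again of that form. By induction, $z$ is determined by $i$.

**Counting degrees.** Let $H_\rho$ be the quadric $x^TAx=\rho^2x_0^2$. A point of $Z$ on two different such quadrics has $x_0=0$ and $x^TAx=0$. By the first equation in (6), it also has $x^TGx=0$, and hence $x=0$. There are only finitely many such points. So each of the finitely many curves in $Z\setminus Z_0$ lies in at most one $H_\rho$.

We can therefore choose $\rho$ such that the chain represents $\rho E$ and $H_\rho$ contains none of these curves. Every component of $Z\cap H_\rho$ then meets $Z_0$. In $Z_0\cong O$, the equation of $H_\rho$ defines a nonempty open part of a smooth irreducible conic, with multiplicity one. So $Z\cap H_\rho$ is a single irreducible curve $\Gamma$, and $\deg\Gamma=2\deg Z$.

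Write $\rho E=\{f<0\}$ with $f\in W_k$, and express $f$ as a linear form in $z$. This form vanishes at the points of $\Gamma$ over the real ellipse, and hence on all of $\Gamma$. It does not vanish on all of $Z$, since $f(0)<0$. Thus $\deg\Gamma\le\deg Z$, a contradiction. ∎

### A.3 Proof of Theorem 8

#### The upper bound

It suffices to treat $k=\kappa(E)$. By (2),

$$
e=\mu\big(\|x\|^2+\langle a,x\rangle^2\big)+h(x)+\sum_{j=1}^{k-1}\varepsilon_jg_j(x)^2
$$

for some vector $a$, with $h$ affine and the $g_j$ linear. Let $\zeta(x)$ be the squared norm of the projection of $x$ onto the eigenspaces of $A$ with eigenvalue below $\mu$. The squares with $\varepsilon_j=-1$ sum to at most $(\mu-\lambda_d)\zeta$.

Take the first embedding with this $a$ and a large $\sigma>0$. Given $j$ embeddings, Lemma 2 writes $g_j/Q_j$ as an affine function of $\Phi_j$. Add a constant $\delta_j\in[0,1/\sigma]$ so that the constant term is nonzero, and use the result as $\ell_{j+1}$. This defines an unshifted chain with

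$$
Q_{j+1}=Q_j\big(1+(g_j/Q_j+\delta_j)^2\big).
$$

Expanding shows that $g_j^2/Q_j\in W_{j+1}$. Therefore

$$
f_\sigma=\mu\big(\|x\|^2+\langle a,x\rangle^2\big)+h+\sum_{j=1}^{k-1}\varepsilon_j\frac{\sigma^2}{Q_j}g_j^2\ \in W_k .
$$

As $\sigma\to\infty$, we have $Q_j/\sigma^2\to1$, and hence $f_\sigma\to e$, uniformly on bounded sets.

It remains to control distant points. Put $\xi=\|x\|^2+\langle a,x\rangle^2-\zeta$, so that $\xi\ge\langle a,x\rangle^2$. Then $Q_j\ge Q_1\ge\zeta+(\sigma-\sqrt\xi)^2$. The Cauchy–Schwarz inequality gives

$$
(\xi+\zeta)\,Q_1\ge\big(\sqrt\xi\sqrt\zeta+\sqrt\zeta(\sigma-\sqrt\xi)\big)^2=\sigma^2\zeta .
$$

So the negative squares in $f_\sigma$ subtract at most $(\mu-\lambda_d)(\xi+\zeta)$. This shows that $f_\sigma\ge\lambda_d\|x\|^2+h(x)$ for every $\sigma$.

Let $\gamma=(\rho^2-1)/2$. Choose a ball containing $\rho E$ outside which this lower bound exceeds $\gamma$. Then choose $\sigma$ with $|f_\sigma-e|<\gamma$ on the ball. We obtain $E\subseteq\{f_\sigma-\gamma<0\}\subseteq\rho E$.

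#### The lower bound

Assume statement 3. Since $\kappa(E)\le d-1$, we may assume $k\le d-2$. Let $c=0$ and use axis coordinates.

**A local form.** Fix a chain and a point $x^*$. Put $h_0=\langle a,x-x^*\rangle$. For $1\le j<k$, put $h_j=L_j/Q_j-\tau_j$, where the constant $\tau_j$ makes $h_j(x^*)=0$. By (1),

$$
Q_{j+1}-Q_jh_j^2=M_j+2\tau_jL_j-\tau_j^2Q_j\in W_j .
$$

So every $f\in W_k$ can be written as

$$
f=\text{affine}+\nu\big(\|x\|^2+h_0^2\big)+\sum_{j=1}^{k-1}c_jQ_jh_j^2 .
$$

At $x^*$, this gives

$$
D^2f(u,u)=2\nu\big(\|u\|^2+\langle a,u\rangle^2\big)\qquad\text{if } Dh_j(u)=0\text{ for all } j\ge1. \tag{7}
$$

If also $Dh_0(u)=0$, then each $h_j^2$ vanishes to fourth order along the line through $x^*$ in direction $u$, and

$$
D^2f(u,\cdot)=2\nu\langle u,\cdot\rangle,\qquad D^3f(u,u,u)=0. \tag{8}
$$

**Convergence of derivatives.** We use three standard facts (Bochnak et al., 1998, Chapter 2). Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic function on a cube is smooth outside a closed null set. The fibers of one semialgebraic set have a uniformly bounded number of connected components.

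They have the following consequence, which is folklore in tame geometry. *If functions $\theta_n$ on a cube belong to one semialgebraic family and tend to zero in measure, then so do their partial derivatives.*

To see this, fix $\eta,\delta>0$. Consider the points near which $\theta_n$ is $C^1$ and at which $|\theta_n|\le\eta$ and $|\partial_i\theta_n|\ge\delta$. Every line in direction $i$ meets this set in a bounded number of points and intervals. On each interval $\theta_n$ is monotone, so the interval has length at most $2\eta/\delta$. By Fubini's theorem,

$$
\operatorname{vol}\{|\partial_i\theta_n|\ge\delta\}\le\operatorname{vol}\{|\theta_n|>\eta\}+C\eta/\delta,
$$

with $C$ independent of $n$, $\eta$ and $\delta$. Let $n\to\infty$ and then $\eta\to0$. The derivatives, set to zero where they are undefined, again form a semialgebraic family, so the argument can be repeated.

**The approximating boundaries.** Take chains and caps that approximate $E$ with factors $\rho_n\downarrow1$. For each of them, $b-\langle p,\Phi_k\rangle$ is negative on the closure of $\rho_n^{-1}E$ and nonnegative outside $\rho_nE$. By Sard's theorem, we can add a small positive constant so that $0$ becomes a regular value and the function stays negative on $\rho_n^{-1}E$. Multiplying by $Q_k$ gives a function $f_n$ in the space $W_k$ of the $n$-th chain. It is negative on $\rho_n^{-1}E$, positive outside $\rho_nE$, and has nonzero gradient at its zeros.

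Over a small cube around $0\in\mathbb R^{d-1}$, the upper half of $\partial E$ is the graph of a function $\psi$. For large $n$, let $\psi_n(w)$ be the least positive zero of $f_n(w,\cdot)$. Then $\psi_n\to\psi$ uniformly. Since $k$ is fixed, the functions $\psi_n-\psi$ belong to one semialgebraic family. Along a subsequence, all their derivatives up to order three therefore tend to zero almost everywhere.

Fix a point $w^*$ at which this holds, near which each $\psi_n$ is smooth, and which has no zero coordinate. Put $x^{(n)}=(w^*,\psi_n(w^*))$ and $\bar x=(w^*,\psi(w^*))$, and define

$$
F_n(w,x_d)=e\big(w,\ x_d-\psi_n(w)+\psi(w)\big).
$$

The derivatives of $F_n$ at $x^{(n)}$ converge, up to order three, to those of $e$ at $\bar x$. Near $x^{(n)}$, both $f_n$ and $F_n$ vanish on the graph of $\psi_n$ and have nonzero gradient. So $f_n=\omega_nF_n$ with $\omega_n$ smooth and nonzero. We multiply $f_n$ by a constant so that $\omega_n(x^{(n)})=1$.

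**Passing to the limit.** Use the local form of $f_n$ at $x^{(n)}$, and call its coefficient $\nu_n$. Let $\mathcal T_n=\ker DF_n(x^{(n)})$. Choose a subspace $U_n\subseteq\mathcal T_n$ of dimension $d-1-k\ge1$ on which $Dh_0,\dots,Dh_{k-1}$ vanish. For $u\in U_n$, the product rule turns (8) into

$$
D^2F_n(u,\cdot)+\beta_n(u)\,DF_n=2\nu_n\langle u,\cdot\rangle,\qquad
D^3F_n(u,u,u)+3\beta_n(u)\,D^2F_n(u,u)=0,
$$

where $\beta_n=D\omega_n$. Evaluating the first identity at $u$ and at $\nabla F_n$ gives

$$
2\nu_n\|u\|^2=D^2F_n(u,u),\qquad \beta_n(u)=-\frac{D^2F_n(u,\nabla F_n)}{\|\nabla F_n\|^2}.
$$

Along a subsequence, $U_n$ converges to a subspace $U$ of $\mathcal T=(A\bar x)^\perp$. By these two formulas, $\nu_n$ converges to some $\mu>0$, and the restrictions of $\beta_n$ converge to a linear function $\beta$ on $U$. Since $D^3e=0$, every $u\in U$ satisfies

$$
Au+\beta(u)A\bar x=\mu u,\qquad \beta(u)\,u^TAu=0 .
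$$

As $A$ is positive definite, $\beta=0$. So $U$ lies in the $\mu$-eigenspace of $A$. No coordinate of $\bar x$ is zero, so this eigenspace is not contained in $\mathcal T$. Hence $\mu$ has multiplicity at least $\dim U+1=d-k$. If $\mu\ne\lambda_1$, this gives $m(E)\ge d-k$.

Finally, let $\mu=\lambda_1$. Choose subspaces $U_n'\subseteq\mathcal T_n$ of dimension $d-k$ on which $Dh_1,\dots,Dh_{k-1}$ vanish. The Hessians of $f_n$ and $F_n$ agree on $\mathcal T_n$, and $\nu_n>0$ for large $n$. So (7) gives $D^2F_n(u,u)\ge2\nu_n\|u\|^2$ on $U_n'$. A limit $U'\subseteq\mathcal T$ of these subspaces satisfies $u^TAu\ge\lambda_1\|u\|^2$, and hence lies in the eigenspace of the largest eigenvalue $\lambda_1$. That eigenspace is not contained in $\mathcal T$, so its dimension is at least $d-k+1$. Again $m(E)\ge d-k$.

In both cases, $k\ge d-m(E)=\kappa(E)$. ∎
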